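# Ruling Sets with Larger Separation: A Message Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $(\alpha,\beta)$-ruling set is a set of nodes at pairwise distance at least $\alpha$ that comes within distance $\beta$ of every node. Pai, Pandurangan, Pemmaraju, Riaz, and Robinson (DISC 2017) found a sharp drop in message complexity at $\alpha=2$: a $(2,1)$-ruling set requires $\Omega(n^2)$ messages, while a $(2,2)$-ruling set takes $O(n\log^2 n)$. We ask what becomes of this drop when the chosen nodes must be farther apart.

We answer the question for all constants $\alpha\ge2$ and $\beta\ge\alpha-1$. The setting is the synchronous $KT_0$ model on connected networks with $n$ nodes and at most $m$ edges, where nodes know $n$ and messages are counted in expectation. Exactly three complexities occur.

- *Separation three.* The complexity is $\Theta(m)$ for $\beta=2$, $\Theta(\sqrt{mn})$ for $\beta=3$, and $\Theta(n)$ for $\beta\ge4$. On dense networks these are $n^2$, $n^{3/2}$, and $n$.
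- *Other separations.* For $\alpha\ge4$ the complexity is $\Theta(m)$ for every constant $\beta$. For $\alpha=2$ it is $\Theta(m)$ when $\beta=1$ and $\Theta(n)$ otherwise.

The upper bounds come from Las Vegas CONGEST algorithms that finish in $O(\log^2 n)$ rounds with high probability. The lower bounds allow unbounded message size, unbounded time, and any constant success probability.

## 1 Introduction

Ruling sets [2] are the standard way to place well-separated centers in a network. Call a set $S$ of nodes *$\alpha$-separated* if its members are at pairwise distance at least $\alpha$. It is an *$(\alpha,\beta)$-ruling set* if, in addition, every node is within distance $\beta$ of $S$. A maximal independent set (MIS) is the case $(2,1)$. A ruling set always exists when $\beta\ge\alpha-1$. For smaller $\beta$, the cycle on $2\alpha-1$ nodes has none.

Pai et al. [12] studied how many messages it takes to compute a ruling set. They showed that an MIS needs $\Omega(n^2)$ messages, and that one extra hop of domination brings the cost down to $O(n\log^2n)$. They define ruling sets for every $\alpha$, but their results concern $\alpha=2$. Larger separations are also useful. For example, $\alpha=3$ says that the centers have disjoint neighborhoods, and larger values arise in graph shattering [5]. This raises the question: *for a given separation $\alpha$, how far must domination be relaxed before a ruling set can be found without using most of the edges?*

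We determine the message complexity of every constant pair $(\alpha,\beta)$ with $\alpha\ge 2$ and $\beta\ge\alpha-1$, up to a constant factor and at every edge density.

| | $\beta=\alpha-1$ | $\beta=\alpha$ | $\beta\ge\alpha+1$ |
|---|---|---|---|
| $\alpha=2$ | $\Theta(m)$ | $\Theta(n)$ | $\Theta(n)$ |
| $\alpha=3$ | $\Theta(m)$ | $\Theta(\sqrt{mn})$ | $\Theta(n)$ |
| $\alpha\ge4$ | $\Theta(m)$ | $\Theta(m)$ | $\Theta(m)$ |

*Table 1. Expected message complexity in $KT_0$, in the worst case over connected networks with $n$ nodes and at most $m$ edges.*

**1.** *Algorithms* (cf. Sections 2 and 3). We compute a $(3,3)$-ruling set with $O(\sqrt{mn})$ expected messages in $O(\log n)$ rounds with high probability (whp), without knowledge of $m$. The other entries of the table are attained in $O(\log^2n)$ rounds whp. The output is always correct.

**2.** *Lower bounds* (cf. Section 4). Every entry is optimal, even for algorithms that succeed with only a small constant probability. The main new bound is $\Omega(\sqrt{mn})$ for $(3,3)$-ruling sets. It makes this the only problem in the family whose cost lies strictly between $n$ and $m$.

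Thus the drop found in [12] takes one step at separation two, takes two steps at separation three, and never occurs at separation four or more.

### 1.1 Distributed Computing Model

The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. All nodes start together and proceed in synchronous rounds. In the CONGEST model a node may send one $O(\log n)$-bit message per incident edge per round. We use the $KT_0$ model of [12]. A node knows its unique $O(\log n)$-bit ID and has a numbered port for each incident edge, but it does not know where the ports lead. We also assume that nodes know $n$.

Each node must decide whether it belongs to the ruling set. As in [12], a node that has decided still responds to messages.

We write $d(v)$ for the degree of $v$, $N(v)$ for its neighborhood, and $N[v]=N(v)\cup\{v\}$. The *volume* of $D\subseteq V$ is $\operatorname{vol}(D)=\sum_{v\in D}d(v)$. Logarithms are to base 2. Hidden constants may depend on $\alpha$, $\beta$, and the success probability.

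### 1.2 Related Work

The closest work is [12]. It gives the $\Omega(n^2)$ bound for MIS at success probability above $1/2$, and an $\Omega(n)$ bound for $(2,O(1))$-ruling sets at success probability $1-o(1)$. Its $(2,2)$-ruling set algorithm uses $O(n\log^2n)$ messages and $O(\Delta\log n)$ rounds whp, where $\Delta$ is the maximum degree. The first row of Table 1 sharpens these results, although our message bound is in expectation and our algorithm needs $n$. Later work treats MIS and coloring when nodes know their neighbors' IDs [13].

The *round* complexity of ruling sets is well studied; see [4] for lower bounds and [11] for $\alpha\ge3$ in CONGEST. We know of no earlier study of their message complexity for $\alpha\ge3$. Some special cases do follow from leader election, because a ruling set in a graph of diameter less than $\alpha$ is a single node. Leader election takes $\tilde\Theta(n)$ messages at diameter two [6] and $\Omega(m)$ at diameter three [10]. The latter bound already gives the last row of Table 1 its $\Omega(n^2)$ lower bound on dense graphs, for large enough success probability. Neither result settles the middle row.

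The exponent $3/2$ also appears for approximate minimum dominating sets (see [9] and the discussion in [7]). There the objective is the size of the set, which ruling sets do not constrain.

We borrow several ideas:

- Sampling a few neighbors before broadcasting comes from [12].
- Using common neighbors as referees comes from leader election [6].
- The slowly increasing marking probability is due to Afek et al. [1].
- Degree-preserving rewiring is the classical edge-crossing technique [3, 10].
- Lemma 10 is a weighted form of the observation in [7] that a planted matching is expensive to find.

### 1.3 Technical Overview

#### 1.3.1 Upper Bounds

Two nodes are within distance two exactly when their closed neighborhoods meet. Hence any set $D$ can be thinned to a 3-separated set using only the edges incident to $D$. This costs $O(\operatorname{vol}(D))$ messages and adds two to the domination distance. It remains to find dominating sets of small volume. We achieve volume $O(\sqrt{mn})$ for domination at distance one, and volume $O(n)$ for domination at distance two.

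#### 1.3.2 Lower Bounds

The MIS lower bound of [12] hides an edge that violates *separation*. A similar attack works for $\alpha\ge4$. It cannot give a superlinear bound for $\alpha=3$, because a 3-separated set has volume at most $n$ and can afford to inspect all its edges. We therefore attack *domination*, by building graphs in which every solution relies on edges that are hard to find.

The basic piece is a dense *core* of diameter two, so a solution contains at most one core node. Whichever node is chosen, part of the core is within distance two of it only through sparse hidden matchings. This handles $(3,2)$.

For $(3,3)$ we add $\Theta(\ell)$ *satellites* of degree $\Theta(\sqrt\ell)$ to a core of size $\Theta(\ell)$. They come in groups with almost identical neighborhoods. Informally, an algorithm has two ways to check that they are dominated. It can find a hidden edge at each satellite, paying $\sqrt\ell$ messages $\ell$ times. Or it can find a hidden core edge next to each group, paying $\ell$ messages $\sqrt\ell$ times. To show that one of these costs must be paid, we rewire $\Theta(\sqrt\ell)$ edges at once.

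## 2 A Message-Optimal Algorithm for (3,3)-Ruling Sets

### 2.1 The Algorithm

The algorithm runs DOMINATE to obtain a dominating set $D$, and then runs THIN on $D$. A node $v$ is *undominated* if $N[v]\cap D=\emptyset$.

> **Algorithm 1: DOMINATE.** Start with $D=\emptyset$. For $j=0,1,\dots,\lceil\log n\rceil$, put $x=2^j$ and do the following.
> 1. Each undominated node of degree at most $x$ joins $D$. Simultaneously, each other undominated node sends $x$ requests, each to an independent uniformly random neighbor. Requests on the same edge travel as one count.
> 2. For each request it receives, a node $u$ independently joins $D$ with probability $1/d(u)$.
> 3. New members of $D$ inform their neighbors.

In THIN, every node $w$ acts as a *referee* and keeps a list of the undecided nodes of $D\cap N[w]$. Nodes outside $D$ stay out of the output $S$. Messages from a node to itself are free.

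> **Algorithm 2: THIN($D$).** Each $v\in D$ draws a random $\Theta(\log n)$-bit rank and sends it to $N[v]$. Ties are broken by ID. Then repeat the following.
> 1. Each referee with a nonempty list sends GRANT to the lowest-ranked node on it, unless it has already granted that node.
> 2. An undecided $v\in D$ holding grants from all of $N[v]$ joins $S$ and sends JOIN to $N[v]$.
> 3. A referee receiving JOIN sends KILL to the other nodes on its list and empties the list.
> 4. An undecided node $v$ receiving KILL decides to stay out and sends LEAVE to $N[v]$. The referees delete it from their lists.

### 2.2 Analysis

We use a theorem of Fischer and Noever [8, Theorem 1.1]. Order the nodes of any $n$-node graph uniformly at random. Repeatedly select all local minima and delete them along with their neighbors. Then the graph is empty after $O(\log n)$ iterations whp.

**Lemma 1.** *THIN($D$) returns a 3-separated set $S\subseteq D$ such that every node of $D$ is within distance two of $S$. It sends at most $5\operatorname{vol}(D)$ messages and takes $O(\log n)$ rounds whp.*

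*Proof.* Let $\Gamma$ be the graph on $V$ that joins two nodes of $D$ when their distance in $G$ is at most two. Two undecided nodes of $D$ are adjacent in $\Gamma$ exactly when they share a list. Lists only shrink, so an undecided node holding a referee's grant is still the lowest on that referee's list. Hence each iteration selects exactly the local minima of $\Gamma$ among the undecided nodes, and removes them and their neighbors.

This proves correctness. The ranks are distinct whp, and given this their order is uniform, so the theorem above gives the round bound.

For $v\in D$ and $w\in N(v)$, node $v$ and referee $w$ exchange at most one message of each of five types: rank, GRANT, JOIN, KILL, and LEAVE. ∎

**Lemma 2.** *DOMINATE returns a dominating set $D$ in $O(\log n)$ rounds. Both $\operatorname{vol}(D)$ and the number of messages are $O(\sqrt{mn})$ in expectation.*

*Proof.* In the last phase every undominated node joins $D$, so $D$ is dominating.

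Let $U_j$ be the set of undominated nodes at the start of phase $j$. A node that joins in Step 1 adds at most $x$ to $\operatorname{vol}(D)$. A request adds at most 1 in expectation. Step 3 sends $\operatorname{vol}(D)$ messages over all phases. So both quantities have expectation $O(\sum_j2^j\,\mathbb E|U_j|)$.

Condition on the history before phase $j$. Let $W=\{v\in U_j:d(v)>x\}$, so that $U_{j+1}\subseteq W$, and put
$$y(u)=\sum_{w\in W\cap N(u)}\frac1{d(w)}.$$
Fix $v\in W$. A given request of $w\in W$ makes a neighbor of $v$ join with probability $\sum_{u\in N(v)\cap N(w)}1/(d(w)d(u))$. Requests are independent, so
$$\Pr[v\in U_{j+1}]\le\exp\Big(-x\sum_{u\in N(v)}\frac{y(u)}{d(u)}\Big).\tag{1}$$

Call $u$ *poor* if $y(u)<6d(u)/x^2$. By double counting,
$$\sum_{v\in W}\frac{|\{u\in N(v):u\text{ is poor}\}|}{d(v)}=\sum_{u\text{ poor}}y(u)\le\frac{12m}{x^2}.$$
So there are at most $24m/x^2$ nodes in $W$ for which half or more of the neighbors are poor. Every other node of $W$ has more than $x/2$ neighbors that are not poor. By (1), it remains undominated with probability at most $e^{-3}<1/8$. Therefore
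$$\mathbb E|U_{j+1}|\le\tfrac18\,\mathbb E|U_j|+24m/4^j.$$

Since $|U_0|=n\le2m$, induction gives $\mathbb E|U_j|\le192m/4^j$. Splitting the sum at $2^j=\sqrt{m/n}$, we obtain
$$\sum_j2^j\min\{n,\,192m/4^j\}=O(\sqrt{mn}).\qquad∎$$

Every node is within distance one of $D$, and hence within distance three of $S$. The two lemmas give the following theorem.

**Theorem 3.** *A $(3,3)$-ruling set can be computed by a Las Vegas algorithm with $O(\sqrt{mn})$ expected messages, in $O(\log n)$ rounds whp.*

## 3 Message-Optimal Algorithms for the Remaining Cases

The $O(n)$ and $O(m)$ bounds use the same marking process. It gives each candidate a constant chance of joining the output, which lets us charge messages to progress without losing a logarithmic factor.

### 3.1 A Marking Process

Let $\Gamma$ be a graph on $V$ with closed neighborhoods $\Gamma[v]$. The process grows a set $S$ that is independent in $\Gamma$. A node $v$ is *live* if $\Gamma[v]\cap S=\emptyset$.

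A *pass* consists of *scales* with parameter $p=2^{-\lceil\log4n\rceil},\dots,1/8,1/4$, doubling each time. Each scale has $T=\lceil C\log n\rceil$ *iterations*, where $C$ is a large constant.

In an iteration, given the past, each node $v$ independently becomes a *candidate* with probability $p\,\theta(v)$. The value $\theta(v)\in[0,1]$ is determined by the past, never increases, and is zero unless $v$ is live. A candidate $v$ joins $S$ exactly when $\Gamma[v]$ contains no other candidate.

For $Q\subseteq V$ put $\lambda(Q)=p\sum_{v\in Q}\theta(v)$. An iteration is *calm* if, at its start, $\lambda(\Gamma[u])\le1/4$ for every live $u$. Both of our algorithms will have the following property.

> (∗) In a calm iteration, each undecided node decides with probability at least $p/2$.

**Lemma 4.**
*(a) Suppose an iteration is calm and $Q\subseteq\Gamma[u]$ for a live node $u$. Then some node of $Q$ joins $S$ in that iteration with probability at least $\lambda(Q)/2$.*

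*(b) Suppose (∗) holds. From any initial state, with probability at least $1-n^{-4}$, all iterations of a pass are calm and all nodes have decided by its end.*

*Proof.* (a) Any $v\in Q$ with $\theta(v)>0$ is live. The probability that it is the only candidate in $Q\cup\Gamma[v]$ is therefore at least $p\,\theta(v)(1-\frac14-\frac14)$. These events are disjoint for different $v$, and each puts $v$ into $S$.

(b) The first iteration is calm because $p\le1/(4n)$. If the first iteration of a scale is calm, so are the rest, since $\theta$ never increases. During such a scale, as long as $u$ is live with $\lambda(\Gamma[u])>1/8$, part (a) shows that it ceases to be live with probability at least $1/16$ per iteration. So, except with probability $n(15/16)^T$, every node that is live at the end of the scale has $\lambda(\Gamma[u])\le1/8$. The next scale then starts calm.

If the last scale is calm, then by (∗) it leaves some node undecided with probability at most $n(7/8)^T$. A union bound over the scales completes the proof. ∎

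Undecided nodes repeat passes until they decide, and decided nodes only respond. The expected number of passes is $O(1)$. A pass will take $O(\log^2n)$ rounds, so it sends $O(m\log^2n)$ messages in the worst case. Iterations that are not calm therefore contribute $o(1)$ expected messages. It suffices to bound the expected cost of the calm iterations of one pass, from an arbitrary initial state.

### 3.2 (2,2)- and (3,4)-Ruling Sets with $O(n)$ Messages

Take $\Gamma=G$ and let $s(v)=\lceil\frac12\log d(v)\rceil$.

> **Algorithm 3: one iteration, for an undecided node $v$.** With probability $1-p$ do nothing. Otherwise:
> 1. Probe up to $s(v)$ independent uniformly random neighbors. If one of them is not live, decide to stay out and skip Step 2.
> 2. Become a candidate and tell all neighbors. If no neighbor is a candidate, join $S$ and tell all neighbors. They cease to be live and stay out.

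A node that decides in Step 1 remains live until one of its neighbors joins $S$. In scales with $p\le1/\log^2n$, all $s(v)$ probes are sent together. In later scales they are sent in batches of sizes $1,2,4,\dots$, stopping after the first batch that finds a node that is not live.

Let $f(v)$ be the fraction of neighbors of $v$ that are live. Algorithm 3 is the marking process with $\theta(v)=f(v)^{s(v)}$ for undecided $v$ (where $0^0=1$), and $\theta(v)=0$ for decided $v$. By Lemma 4(a) with $Q=\{v\}$, an undecided node decides in a calm iteration with probability at least $p(1-\theta(v))+p\,\theta(v)/2\ge p/2$. So (∗) holds.

**Lemma 5.** *The calm iterations of a pass of Algorithm 3 send $O(n)$ messages in expectation.*

*Proof.* In the scales with $p\le1/\log^2n$, the expected number of probes and replies is $O(nT\log n)\sum_pp=O(n)$. We set these messages aside.

Fix a calm iteration and an undecided node $v$, and write $d,f,s,\theta$ for its values. We claim that, given that $v$ acts, it causes $O(1+df\theta)$ of the remaining messages in expectation.

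- *Step 1.* If $f\le1/2$, the first probe to find a node that is not live has expected index at most 2, so batching sends at most 4 probes in expectation. If $f>1/2$, then $df\theta\ge d\,2^{-s-1}\ge\sqrt d/4$, and the number of probes is at most $s\le2\sqrt d\le8df\theta$.
- *Step 2.* The expected cost is at most $2d\theta$. If $f<1/4$, then $d\theta\le d\,4^{-s}\le1$. Otherwise $d\theta\le4df\theta$.

The iteration therefore sends $O(R)$ messages in expectation, where
$$R=p\sum_{v\text{ undecided}}\big(1+d(v)f(v)\theta(v)\big).$$

Let $\Phi$ be the number of undecided nodes plus the number of live nodes. Each undecided node decides with probability at least $p/2$. By Lemma 4(a), the expected number of nodes that cease to be live is at least
$$\frac12\sum_{u\text{ live}}\lambda(N(u))=\frac p2\sum_vd(v)f(v)\theta(v).$$
So $\Phi$ drops by at least $R/2$ in expectation. Since $\Phi$ never increases and $0\le\Phi\le2n$, summing over the iterations proves the lemma. ∎

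**Theorem 6.** *A $(2,2)$-ruling set and a $(3,4)$-ruling set can each be computed by a Las Vegas algorithm with $O(n)$ expected messages, in $O(\log^2n)$ rounds whp.*

*Proof.* In Algorithm 3 the set $S$ is independent, and a node stays out only when it is within distance two of $S$. An iteration takes $O(1)$ rounds, except in the last $O(\log\log n)$ scales, where it takes $O(\log\log n)$ rounds. So a pass takes $O(\log^2n)$ rounds, and Lemmas 4 and 5 give the first claim.

For the second claim, run a single pass, and let $D$ consist of $S$ and any nodes that are still undecided. Every node is within distance two of $D$. Each member of $S$ has sent a message on all its edges, so $\mathbb E\operatorname{vol}(D)\le O(n)+2m\,n^{-4}=O(n)$. Now apply Lemma 1 to $D$. ∎

### 3.3 Any Constant Separation with $O(m)$ Messages

Let $k=\alpha-1$. Let $\Gamma$ join nodes at distance at most $k$ in $G$, and put $\theta(v)=1$ for live $v$. A node decides when it ceases to be live, so (∗) follows from Lemma 4(a). Each node $w$ stores $\delta(w)=\min\{\operatorname{dist}(w,S),k+1\}$, which tells it whether it is live.

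> **Algorithm 4: one iteration.** Each live node becomes a candidate with probability $p$.
> 1. Candidates flood a signal to distance $\lfloor k/2\rfloor$. The nodes reached, including the candidates, are *busy*.
> 2. For $k$ rounds, each busy node sends its neighbors the smallest and largest candidate IDs it knows in this iteration. A candidate that learns no ID other than its own joins $S$.
> 3. The values $\delta$ are updated by $k$ rounds of breadth-first search from the new members of $S$. A node informs its neighbors only when its value decreases.

**Theorem 7.** *For every constant $\alpha\ge2$, an $(\alpha,\alpha-1)$-ruling set can be computed by a Las Vegas algorithm with $O(m)$ expected messages, in $O(\log^2n)$ rounds whp.*

*Proof.* Every node on a path of length at most $k$ between two candidates is busy. So a candidate learns a foreign ID exactly when another candidate is within distance $k$. Step 3 is also correct: if $\delta(w)$ must decrease, then so must the value of every node on a shortest path from $S$ to $w$. Thus Algorithm 4 implements the marking process with $O(1)$ rounds per iteration. When no node is live, $S$ is the required ruling set.

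Each value $\delta(w)$ decreases at most $k+1$ times, so Step 3 costs $O(m)$ in total. In Steps 1 and 2, a node $w$ sends $O(d(w))$ messages if it is busy and none otherwise.

Let $Q$ be the ball of radius $\lfloor k/2\rfloor$ around $w$. It is a clique of $\Gamma$. If $Q$ has no live node, then $w$ is not busy. Otherwise, in a calm iteration, $w$ is busy with probability at most $\lambda(Q)$, while some node of $Q$ joins $S$ with probability at least $\lambda(Q)/2$. The latter event happens at most once in the whole execution. So $w$ is busy in at most two calm iterations in expectation. Summing over $w$ gives $O(m)$. ∎

Increasing $\beta$ only relaxes the problem, so Theorems 3, 6, and 7 give all the upper bounds in Table 1.

## 4 Message Complexity Lower Bounds

**Theorem 8.** *Fix integers $\alpha\ge2$ and $\beta\ge\alpha-1$, and a constant $\varepsilon\in(0,1]$. Let $n$ be sufficiently large and $n-1\le m\le\binom n2$. Suppose a $KT_0$ algorithm computes an $(\alpha,\beta)$-ruling set with probability at least $\varepsilon$ on every connected network with $n$ nodes and at most $m$ edges. Then on some such network its expected number of messages is*

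1. *$\Omega(n)$ in all cases;*
2. *$\Omega(m)$ if $\beta=\alpha-1$ or $\alpha\ge4$;*
3. *$\Omega(\sqrt{mn})$ if $\alpha=\beta=3$.*

*This holds even with unbounded message size, unbounded time, and shared randomness.*

We first reduce the theorem to the construction of certain gadgets, and then construct them.

### 4.1 Fragile Gadgets

A *rewiring* of a connected graph $X$ is a connected simple graph $X'$ on the same nodes in which every node has the same degree as in $X$. The edges of $E(X)\setminus E(X')$ are *deleted*. The *weight* $w(e)$ of an edge is the smaller of the degrees of its endpoints.

A *gadget* consists of a connected graph $X$, a distinguished node called the *anchor*, and a random rewiring $X'$. For $Y\in\{X,X'\}$, a set $S\subseteq V(X)$ is *feasible for $Y$* if, with distances measured in $Y$,

- $S$ is $\alpha$-separated, and
- every node at distance at least $\beta$ from the anchor is within distance $\beta$ of $S$.

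**Definition 9.** A gadget has *price* $K$ and *fragility* $\varphi\in(0,1]$ if the following hold.

- **(G1)** Each edge $e$ is deleted with probability at most $w(e)/K$. Each node is incident to at most four edges that are deleted with positive probability.
- **(G2)** Every set that is feasible for $X$ is infeasible for $X'$ with probability at least $\varphi$.

An edge is *used* in an execution if some message crosses it. The next lemma says that finding an edge of a sparse subgraph costs about as much as its weight.

**Lemma 10.** *Let $G$ have fixed IDs and an independent uniformly random port numbering at each node. Let $H\subseteq E(G)$ have maximum degree at most four. If an algorithm sends $M$ messages in expectation, then the used edges of $H$ have expected total weight at most $24M$.*

*Proof.* Fix the algorithm's coins, and process its messages one at a time in order of round, sender, and port. When an edge is first used, reveal it together with its port numbers at both ends. The information revealed so far determines the next sender and port. Given this information, the unrevealed ports at each node are matched uniformly at random to its unrevealed edges.

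Call a node *saturated* once at least half of its edges are revealed. A message from an unsaturated node $v$ reveals a new edge of $H$ with probability at most $8/d(v)$, and any such edge has weight at most $d(v)$. These messages contribute at most $8M$ in expectation.

Every other used edge of $H$ is incident to a node that becomes saturated. The degrees of these nodes sum to at most four times the number of used edges. Each such node $v$ is incident to edges of $H$ of total weight at most $4d(v)$. These edges contribute at most $16M$ in expectation. ∎

Given a gadget with $\nu$ nodes and an integer $k$ with $k(\nu+1)\le n$, define the network $G(X,k)$ as follows. Take $k$ copies of $X$ and a path on $n-k\nu$ further nodes. Join the anchor of the $j$th copy to the $j$th node of the path.

**Lemma 11.** *Suppose the gadget has price $K$ and fragility $\varphi$. Let $r=\lceil(2/\varphi)\ln(2/\varepsilon)\rceil$ and $k\ge r$. If an algorithm succeeds with probability at least $\varepsilon$ on every rewiring of $G=G(X,k)$ under every port numbering, then it sends at least $\varepsilon kK/(48r)$ expected messages on $G$ under some port numbering.*

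*Proof.* Run the algorithm on $G$ with fixed IDs and random ports. Let $S$ be the set of nodes that join the output, and let $M$ be the expected number of messages.

Independently of this run, form $G'$ as follows. Choose $r$ distinct copies of $X$ uniformly at random. Independently for each chosen copy, leave it unchanged with probability $1/2$, and otherwise replace it by a sample of $X'$. Surviving edges keep their ports, and new edges take the freed ports.

Run the algorithm on $G'$ with the same IDs and coins. If the run on $G$ uses no deleted edge, then by induction on rounds the two runs are identical. By (G1), an edge $e$ is deleted with probability at most $(r/k)\,w(e)/K$. By Lemma 10 and a union bound, the runs differ with probability at most $24rM/(kK)$.

Each copy is attached to the rest of $G'$ by a single edge at its anchor. So distances within a copy do not depend on the rest of $G'$. Moreover, a node at distance at least $\beta$ from the anchor is more than $\beta$ away from everything outside its copy. Hence a ruling set of $G'$ restricts to a feasible set in every copy.

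Now fix $S$ and the $r$ chosen copies, and consider the restriction of $S$ to one of them. If it is infeasible for $X$, it stays infeasible with probability at least $1/2$. If it is feasible for $X$, it becomes infeasible with probability at least $\varphi/2$, by (G2). These events are independent across copies. So $S$ is a ruling set of $G'$ with probability at most $(1-\varphi/2)^r\le\varepsilon/2$.

The algorithm succeeds on $G'$ with probability at least $\varepsilon$. Therefore $\varepsilon\le\varepsilon/2+24rM/(kK)$, and the lemma follows by averaging over the port numberings. ∎

### 4.2 Gadgets for Separation Three

**The core.** Let $I$ be an index set of size $\ell$. For $i\in\mathbb Z_3$, *level $i$* of the core is the complete bipartite graph with sides
$$A_i=\{a_i(x):x\in I\},\qquad B_i=\{b_i(x):x\in I\}.$$
For each $i$ and $x$, add two *thin* edges, joining $a_{i+1}(x)$ to $a_i(x)$ and to $b_i(x)$. The thin neighbors of $a_i(x)$ are then $a_{i+1}(x)$, $a_{i-1}(x)$, and $b_{i-1}(x)$. The only thin neighbor of $b_i(x)$ is $a_{i+1}(x)$.

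**Observation 12.** *The core has diameter at most two.*

*Proof.* This is clear within a level. Any two distinct levels can be written as $i$ and $i+1$, so let $u$ be in level $i$ and $v$ in level $i+1$. If $v\in B_{i+1}$, then $v$ is adjacent to the thin neighbor of $u$ in $A_{i+1}$. If $v\in A_{i+1}$, then $v$ has thin neighbors in both $A_i$ and $B_i$, and the one on the side opposite $u$ is adjacent to $u$. ∎

**Cutting off a block.** Let $J\subsetneq I$ have size divisible by four. Write $a_i(J)=\{a_i(x):x\in J\}$, and define $b_i(J)$ likewise. The operation $\mathrm{Cut}(i,J)$ deletes all thin edges at $a_i(J)$. It restores the degrees by adding

- disjoint copies of $K_4$ covering $a_i(J)$, and
- a perfect matching inside each of $a_{i+1}(J)$, $a_{i-1}(J)$, and $b_{i-1}(J)$.

The new edges lie inside independent sets, so the graph stays simple. The thin edges with indices outside $J$ keep it connected. After the operation, neighborhoods within the core satisfy
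$$N(a_i(J))\subseteq a_i(J)\cup B_i,\qquad N(B_i)\subseteq A_i\cup A_{i+1}.\tag{2}$$

**Lemma 13.** *Let $(\alpha,\beta)=(3,2)$. For every $\ell\ge8$ divisible by four, there is a gadget with $6\ell$ nodes, price $\ell^2/3$, and fragility $1/6$.*

*Proof.* Let $X$ be the core, with anchor $a_0(x_0)$ for a fixed $x_0\in I$. Partition $I$ into blocks of size four. To obtain $X'$, choose a level $i$ and a block $J$ uniformly at random and apply $\mathrm{Cut}(i,J)$.

Only thin edges are deleted. Each has weight at least $\ell$ and is deleted by at most two of the $3\ell/4$ choices. This gives (G1).

Let $S$ be feasible for $X$. By Observation 12, $|S|\le1$. So with probability at least $\frac13\cdot\frac12$, the set $S$ is contained in level $i-1$ and $x_0\notin J$. In that case take $v\in a_i(J)$. By (2), its distance from the anchor in $X'$ is at least two, and its ball of radius two lies in $A_i\cup B_i\cup A_{i+1}$. This ball misses $S$, which gives (G2). ∎

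The next lemma is the heart of the lower bound.

**Lemma 14.** *Let $(\alpha,\beta)=(3,3)$. For every positive $q$ divisible by four, there is a gadget with $27q^2$ nodes, price $q^3$, and fragility $1/12$.*

*Proof.* **The graph.** Take the core with $I=[q]\times\mathbb Z_3\times[q]$, so $\ell=3q^2$. For each $i\in\mathbb Z_3$ and $x\in I$, add a *satellite* $c_i(x)$. Put
$$J^{t,g}=\{(t,g,y):y\in[q]\},\qquad A_i^{t,g}=a_i(J^{t,g}),\qquad C_i^{t,g}=c_i(J^{t,g}).$$
Join $c_i(t,g,y)$ to every node of $A_i^{t,g}$. Also join it to $a_i(t,g+1,y)$ by a *light* edge. This defines $X$, which has $9\ell=27q^2$ nodes. The anchor is $a_0(1,0,1)$.

For fixed $i$ and $t$, the satellites in $C_i^{t,0}\cup C_i^{t,1}\cup C_i^{t,2}$ are pairwise within distance two. Indeed, those in the same group $C_i^{t,g}$ share a neighbor. Any two distinct groups have indices $g$ and $g+1$, and the light neighbor of a node of $C_i^{t,g}$ is adjacent to all of $C_i^{t,g+1}$.

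**The rewiring.** Fix a partition of $[q]$ into pairs. Choose $i$, $t$, $g$, and a pair $\{y,y'\}$ independently and uniformly. Let $v=c_i(t,g,y)$ and $v'=c_i(t,g,y')$. Then do the following.

1. Apply $\mathrm{Cut}(i,J^{t,g})$.
2. Delete the light edges at $v$ and $v'$. Join $v$ to $v'$, and join $a_i(t,g+1,y)$ to $a_i(t,g+1,y')$.

The result $X'$ is simple and connected, and has the same degrees as $X$.

**Proof of (G1).** Only thin and light edges are deleted, and a node has at most three thin edges and one light edge. A thin edge has weight at least $3q^2$ and is deleted with probability at most $2/(9q)$. A light edge has weight $q+1$ and is deleted with probability $2/(9q^2)$. In both cases the probability is at most $w(e)/q^3$.

**Proof of (G2).** Let $S$ be feasible for $X$. Being 3-separated, it contains at most one core node, and at most one satellite for each pair $(i,t)$. Consider three conditions on the random choices:

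- the core node of $S$, if there is one, lies in level $i-1$;
- $t\ne1$;
- $S$ misses $C_i^{t,g}\cup C_i^{t,g-1}$.

At least one value of $i$ satisfies the first condition. For each $(i,t)$, at least one value of $g$ satisfies the third. So all three hold with probability at least $\frac13\cdot\frac34\cdot\frac13=\frac1{12}$.

Suppose they hold, and let $\mathcal B_j$ be the ball of radius $j$ around $v$ in $X'$. The satellites adjacent to $A_i^{t,g}$ lie in $C_i^{t,g}\cup C_i^{t,g-1}$. Apart from the edge $vv'$, all edges at these satellites lead to $A_i$. Together with (2), this gives
$$\begin{aligned}
\mathcal B_1&=\{v,v'\}\cup A_i^{t,g},\\
\mathcal B_2&\subseteq A_i^{t,g}\cup B_i\cup C_i^{t,g}\cup C_i^{t,g-1},\\
\mathcal B_3&\subseteq A_i\cup B_i\cup A_{i+1}\cup C_i^{t,g}\cup C_i^{t,g-1}.
\end{aligned}$$
Since $t\ne1$, the anchor is not in $\mathcal B_2$, so $v$ is at distance at least three from it. By the other two conditions, $\mathcal B_3$ misses $S$. Hence $S$ is infeasible for $X'$. ∎

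### 4.3 Gadgets for the Other Cases

The remaining gadgets violate separation, using the two-edge crossings of [10, 12].

**Lemma 15.** *The following gadgets exist, each with fragility depending only on $\beta$.*

*(a) For every $(\alpha,\beta)$, a path with $4\beta+3$ nodes and price 1.*

*(b) For $\alpha\ge4$ and every even $\ell\ge8$, a gadget with $(3\beta+2)(\ell+1)$ nodes and price $\ell^2/2$.*

*(c) For $(\alpha,\beta)=(2,1)$ and every even $\ell\ge8$, a gadget with $2\ell$ nodes and price $\ell^2/2$.*

*Proof.* (a) Let $X$ be the path $z_1,\dots,z_L$ with $L=4\beta+3$ and anchor $z_1$. Choose a uniformly random pair $j,j'$ with $j+2\le j'<L$. Replace $z_jz_{j+1}$ and $z_{j'}z_{j'+1}$ by $z_jz_{j'}$ and $z_{j+1}z_{j'+1}$. The result is again a path, and (G1) is immediate.

A feasible set comes within distance $\beta$ of both $z_{\beta+1}$ and $z_{3\beta+2}$. So it contains nonadjacent nodes $z_j$ and $z_{j'}$ with $j\le2\beta+1<j'<L$. They become adjacent with probability at least $1/L^2$.

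(b) Take a path $z_1,\dots,z_L$ with $L=3\beta+2$ and anchor $z_1$. Extend each $z_j$ to a clique $Q_j$ by adding $\ell$ new nodes, and fix a perfect matching on these new nodes. Choose two distinct cliques uniformly at random, and a uniformly random matching edge in each, say $uv$ and $u'v'$. Replace these edges by $uu'$ and $vv'$. A matching edge has weight $\ell$ and is deleted with probability at most $2/\ell$, which gives (G1).

As in (a), a feasible set contains nodes $s\in Q_j$ and $s'\in Q_{j'}$ with $j\le2\beta+1<j'$. With probability at least $(1-2/\ell)^2/L^2\ge1/(2L^2)$, these two cliques are chosen and the chosen edges avoid $s$ and $s'$. Then $s,u,u',s'$ is a path of length three, which violates separation.

(c) Let $X$ be the complete bipartite graph with sides $\{a_x\}$ and $\{b_x\}$, $x\in[\ell]$, and anchor $a_1$. Choose $\{x,x'\}$ uniformly from a fixed partition of $[\ell]$ into pairs. Replace $a_xb_x$ and $a_{x'}b_{x'}$ by $a_xa_{x'}$ and $b_xb_{x'}$. Condition (G1) holds as in (b).

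A feasible set lies in one side, and so must contain every node of that side other than the anchor. It ceases to be independent whenever $1\notin\{x,x'\}$, which has probability at least $1/2$. ∎

### 4.4 Proof of Theorem 8

For part 1, apply Lemma 11 to the gadget of Lemma 15(a), with $k=\lfloor n/(4\beta+4)\rfloor$. The network is a tree, and the resulting bound is $\Omega(n)$.

For parts 2 and 3, take the appropriate family of gadgets from Lemma 13, 14, 15(b), or 15(c). Its fragility is constant, so the value $r$ in Lemma 11 is constant. A member with $\nu$ nodes has price $\Omega(\nu^\gamma)$, where $\gamma=2$ in part 2 and $\gamma=3/2$ in part 3. Consecutive sizes in the family differ by a factor of at most four.

Put $\nu^*=\min\{m/n,\ n/(2r)\}$, which is $\Theta(m/n)$. If every member of the family has more than $\nu^*$ nodes, then $m=O(n)$ and part 1 suffices.

Otherwise take the largest member with $\nu\le\nu^*$, and let $k=\lfloor n/(\nu+1)\rfloor\ge r$. The network $G(X,k)$ and all its rewirings have at most $n+k\nu^2/2\le n\nu\le m$ edges. Lemma 11 gives the lower bound
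$$\Omega(k\nu^\gamma)=\Omega\big(n\,(m/n)^{\gamma-1}\big).$$
This is $\Omega(m)$ for $\gamma=2$ and $\Omega(\sqrt{mn})$ for $\gamma=3/2$. ∎

## 5 Conclusion

In the $KT_0$ model, every ruling set problem with constant parameters $\alpha\ge2$ and $\beta\ge\alpha-1$ has expected message complexity $\Theta(n)$, $\Theta(\sqrt{mn})$, or $\Theta(m)$. In each case the optimum is attained in $O(\log^2n)$ rounds whp.

We leave three questions open. First, our lower bounds depend on hidden ports. Does the $(3,3)$ problem keep its intermediate position for fast algorithms when nodes know their neighbors' IDs? Second, can a deterministic algorithm compute a $(3,3)$-ruling set with $o(n^2)$ messages? Third, can the upper bounds in Table 1 be made to hold with high probability, rather than in expectation, without losing a logarithmic factor?
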